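# Transition Kernels for Which Finite-Horizon Mean-Field Games Approximate a Stationary Equilibrium

Claude

*Autonomous unpublished manuscript*

**Abstract.** Limits of finite-horizon mean-field equilibria (MFE) of a discounted mean-field game (MFG) are infinite-horizon MFE, but they need not be stationary. We ask whether at least one stationary MFE can be recovered from long finite horizons, whatever the cost, when the initial state-measure may be chosen freely. We consider regularized games with finitely many states and actions and continuous data.

For two states and a monotone transition kernel, some stationary MFE is always an *approximate turnpike*: for every $\varepsilon>0$, the finite-horizon equilibrium equations have solutions, with error at most $\varepsilon$ per period, that coincide with it outside a bounded number of final periods. If the kernel is strictly monotone and finite-horizon MFE are unique, some stationary MFE is a limit of exact ones.

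Under entropy regularization, we classify all primitive, population-independent kernels. An approximate turnpike exists for every cost, or equivalently an exact limit exists for a dense set of costs, in precisely two cases. Either the effect of an action disappears after one further step, or it is confined to one direction that every policy maps to a nonnegative multiple of itself. For every other such kernel, an open set of costs makes all long finite-horizon MFE oscillate.

Finally, for any number of states, unique finite-horizon MFE converge and recover a stationary MFE if the sets of infinite-horizon MFE are totally disconnected. A three-state example shows that this last hypothesis cannot be dropped.

## 1 Introduction

This work concerns the use of finite-horizon MFGs as proxies for stationary ones. Aydın, Başar and Saldi [1] proved that accumulation points of finite-horizon MFE are non-stationary infinite-horizon MFE. To reach a stationary MFE, they assume that the limiting flow itself converges as time goes to infinity, a property they call asymptotic discount optimality. Under this assumption, they show that games with close finite-horizon MFE have close stationary MFE. They verify the assumption under a contraction condition.

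Without contraction, the flow from a given initial state-measure may never settle. A simulator, however, can choose the initial state-measure, and one stationary MFE is often all that is wanted. This suggests the following question:

> **Q)** For which transition kernels is it true that, whatever the cost, at least one stationary MFE can be recovered from long finite-horizon games?

Starting from a stationary state-measure does not settle the question. Agents behave differently near the end of the horizon, and the deviation can propagate backward through the population without decaying. A truncated stationary MFE is $O(\beta^T)$-optimal as seen from time zero, but its last decisions can be wrong by an amount of order one. We therefore use exact equilibria, or approximate equilibria whose error is small in every period.

The answer depends on a dimension and an orientation. If actions move the population along one direction that the dynamics do not reverse, the forward–backward system is planar. A degree argument then connects a stationary MFE to the terminal condition. A second direction, or a reversal, leaves room to avoid all stationary MFE.

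### 1.1 Literature Review

#### 1.1.1 Finite-Horizon Approximation

The error bounds of [1] have been sharpened and extended to several populations [2], and to continuous time [4], under contraction conditions. The closest later work is [3]. It approximates stationary MFE by adjusting a terminal $Q$-function, under a uniqueness assumption and restrictions on Lipschitz constants. Continuous-time limit theorems appear in [5]. Here the terminal cost stays equal to zero, and nothing is assumed to be small.

Truncation with errors measured at time zero goes back to Fudenberg and Levine [16]. Measuring them period by period is in the spirit of [17].

#### 1.1.2 Turnpikes and Oscillations

Turnpike theorems are known for monotone and mildly non-monotone couplings [8, 9]. Convergence to the set of stationary equilibria is known for a class of discounted potential games [10]. In one-dimensional optimal growth, optimal paths are monotone and hence convergent [13]. Our positive results require neither a potential nor a monotone coupling.

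Non-stationary long-run behavior in MFGs appears in [11, 12]. Backward induction can cycle and miss stationary equilibria in Markov games [14], and backward cycles are classical in overlapping-generations models [15]. Thus the possibility of failure is not new. Our contribution is to determine, within a broad class, exactly which kernels permit it.

### 1.2 Contributions

1. In Section 3, we prove that an approximate turnpike exists whenever the dynamics are one-dimensional and monotone. We obtain an exact limit under strict monotonicity and finite-horizon uniqueness (Theorem 1).
2. In Section 4, we answer Q) for primitive, population-independent kernels under entropy regularization. The answer covers approximate turnpikes for all costs and exact limits for a dense set of costs (Theorems 2 and 3).
3. In Section 5, we assume finite-horizon uniqueness, as provided by the contraction results of [1, 2]. We show that a continuum of infinite-horizon MFE is then the only obstruction (Theorem 4), and that it occurs with three states (Theorem 5).

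## 2 Preliminaries

### 2.1 Regularized MFGs

We use the model of [6], regularized as in [7]. The state space $X$ and the action space $A$ are finite, and $\beta\in(0,1)$. The cost $c(x,a,\mu)$ and the kernel $p(\cdot|x,a,\mu)$ are continuous in $\mu\in\mathcal P(X)$. The regularizer $\Omega:\mathcal P(A)\to\mathbb R$ is continuous and strictly convex.

Signed measures are row vectors, functions on $X$ are column vectors, and $\|\cdot\|$ is the maximum norm. For $V\in\mathbb R^X$, set
$$H_1(V,\mu)(x)=\min_{u\in\mathcal P(A)}\Big\{\sum_a u(a)\big[c(x,a,\mu)+\beta\,p(\cdot|x,a,\mu)V\big]+\Omega(u)\Big\},$$
and let $\pi[V,\mu](\cdot|x)$ be the minimizer. With $P_{\pi,\mu}(x,\cdot)=\sum_a\pi(a|x)p(\cdot|x,a,\mu)$, set
$$H_2(V,\mu)=\mu P_{\pi[V,\mu],\mu}.$$
These maps are continuous. The map $H_1(\cdot,\mu)$ is a $\beta$-contraction with concave components. Since the minimizer is unique, the envelope theorem gives
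$$D_VH_1(V,\mu)=\beta P_{\pi[V,\mu],\mu}.\tag{1}$$

### 2.2 Finite-Horizon, Infinite-Horizon and Stationary MFE

An *MFE of horizon $T$* is a solution of
$$V_t=H_1(V_{t+1},\mu_t),\qquad \mu_{t+1}=H_2(V_{t+1},\mu_t)\tag{2}$$
for $0\le t<T$, with $V_T=0$. Its policies are $\pi_t=\pi[V_{t+1},\mu_t]$. An *infinite-horizon MFE* is a bounded solution for all $t\ge0$, and a *stationary MFE* is a constant one. Finite-horizon and stationary MFE exist by Brouwer's theorem.

The flow $(\mu_t)$ determines $(V_t)$, and $\|V_t\|\le\max_\mu\|H_1(0,\mu)\|/(1-\beta)$. Suppose the flows of MFE with horizons tending to infinity converge for each $t$. Passing to the limit in (2) shows that the values and policies also converge, and that the limit is an infinite-horizon MFE; compare [1, Section 4.1].

### 2.3 Notions of Approximation

An *$\varepsilon$-MFE of horizon $T$* is a sequence $(V_t,\mu_t)_{t=0}^T$ in $\mathbb R^X\times\mathcal P(X)$, with $V_T=0$, that satisfies each equation in (2) up to an error of norm at most $\varepsilon$. Its policies are again $\pi_t=\pi[V_{t+1},\mu_t]$.

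**Definition 1.** Let $(\pi,\mu)$ be a stationary MFE.

(a) It is a *finite-horizon limit* if there are MFE of horizons $T_n\to\infty$, with any initial state-measures, such that $(\pi^n_t,\mu^n_t)\to(\pi,\mu)$ for every $t$.

(b) It is an *approximate turnpike* if for every $\varepsilon>0$ there is an $n$ with the following property. For every $T>n$, some $\varepsilon$-MFE of horizon $T$ has $(\pi_t,\mu_t)=(\pi,\mu)$ for all $0\le t<T-n$.

Tails of MFE are MFE. Hence (a) includes the scheme of [1], in which first $T$ and then $t$ tends to infinity.

## 3 Approximation under One-Dimensional Monotone Dynamics

Throughout this section, we make the following assumption on the kernel.

**Assumption 1.** There is a segment $I=\{\nu_m=\nu_0+me:\ m\in[0,1]\}\subset\mathcal P(X)$, with $e\neq0$, such that for all $\mu\in I$, all $x,a,a'$ and all policies $\pi$:

(a) $p(\cdot|x,a,\mu)-p(\cdot|x,a',\mu)\in\mathbb Re$;

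(b) $\mu P_{\pi,\mu}\in I$;

(c) $eP_{\pi,\mu}=\lambda(\pi,\mu)e$ with $\lambda(\pi,\mu)\ge0$.

For $X=\{0,1\}$ and $I=\mathcal P(X)$, parts (a) and (b) are automatic. Part (c) says that the kernel is *monotone*:
$$p(1|1,a,\mu)\ge p(1|0,a',\mu)\quad\text{for all }a,a',\mu.$$
This holds, for example, if agents always keep their state with probability at least $1/2$.

The main result of this section is the following.

**Theorem 1.** *Suppose that Assumption 1 holds.*

*(a) Some stationary MFE is an approximate turnpike.*

*(b) Suppose also that $\lambda(\pi,\mu)>0$ for all $\pi$ and all $\mu\in I$, and that the MFE is unique for each finite horizon and each initial state-measure in $I$. Then some stationary MFE is a finite-horizon limit.*

We first reduce (2) to the plane. Part (a) then follows from a degree argument, and part (b) from a continuation argument.

### 3.1 Reduction to a Planar System

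Fix $h\in\mathbb R^X$ with $eh=1$.

**Lemma 1.** *There are continuous maps $F:[0,1]\times\mathbb R\to[0,1]$ and $G:[0,1]\times\mathbb R\to\mathbb R$ such that*
$$H_2(V,\nu_m)=\nu_{F(m,eV)},\qquad eH_1(V,\nu_m)=G(m,eV).$$
*The policy $\pi[V,\nu_m]$ depends only on $(m,eV)$. Moreover, $F(m,v)$ is nonincreasing in $v$, and $\partial_vG=\beta\lambda\in[0,\beta]$.*

*Proof.* See Appendix A. ∎

A *$\delta$-path* is a sequence $(m_t,v_t)$ in $[0,1]\times\mathbb R$ with
$$|m_{t+1}-F(m_t,v_{t+1})|\le\delta,\qquad |v_t-G(m_t,v_{t+1})|\le\delta .$$
A $\delta$-path with $v_T=0$ lifts to a $C\delta$-MFE, where $C=\max\{\|e\|,\|h\|\}$. Indeed, put $\mu_t=\nu_{m_t}$, $V_T=0$ and
$$V_t=H_1(V_{t+1},\mu_t)+\big(v_t-G(m_t,v_{t+1})\big)h,$$
so that $eV_t=v_t$. In particular, finite-horizon MFE starting in $I$ correspond to $0$-paths ending on $\{v=0\}$.

Call $(m,v)$ a *rest point* if $F(m,v)=m$ and $G(m,v)=v$. In that case the fixed point $V$ of $H_1(\cdot,\nu_m)$ satisfies $eV=v$, because $G(m,\cdot)$ has only one fixed point. Thus rest points give stationary MFE.

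### 3.2 Existence of an Approximate Turnpike

The next lemma combines Conley's construction of trapping regions [18] with the index count used in three-fixed-point theorems [19]. Planarity takes the place of the convexity assumed there.

**Lemma 2.** *Let $\Phi:\mathbb R^2\to\mathbb R^2$ be continuous with bounded range. Suppose that $\Phi$ has a fixed point strictly on each side of a line $\ell$. Then, for every $\eta>0$, there are points $z_0,\dots,z_n$, with $n\ge1$, such that*
$$\Phi(z_0)=z_0,\qquad z_n\in\ell,\qquad |z_{t+1}-\Phi(z_t)|\le\eta\quad(0\le t<n).$$

*Proof.* Tile the plane by closed regular hexagons of diameter $\eta$. Let $\mathcal N$ be the smallest union of tiles that contains every tile meeting $\operatorname{Fix}\Phi\cup\Phi(\mathcal N)$. It is a finite union, and
$$\operatorname{Fix}\Phi\cup\Phi(\mathcal N)\subset\operatorname{int}\mathcal N .$$
By induction on the construction, each point of $\mathcal N$ ends a sequence that starts at a fixed point and has errors at most $\eta$. It therefore suffices to show that $\mathcal N$ meets $\ell$. Suppose it does not.

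The boundary of a finite union of tiles consists of disjoint simple closed polygons. For each component $C$ of $\mathcal N$ that contains a fixed point, let $D_C\supset C$ be the closed disc bounded by its outer polygon. The set $\Phi(C)$ is connected, meets $C$, and lies in $\operatorname{int}\mathcal N$. Hence
$$\Phi(\partial D_C)\subset\operatorname{int}C\subset\operatorname{int}D_C .$$
Since $\operatorname{int}D_C$ is contractible, $\Phi|_{\partial D_C}$ is homotopic within it to a constant. It follows that $\deg(\mathrm{id}-\Phi,\operatorname{int}D_C,0)=1$.

The discs $D_C$ are pairwise nested or disjoint, and the maximal ones contain all fixed points. Each $D_C$ lies in the convex hull of $C$, hence on one side of $\ell$. So there are at least two maximal discs, and the degree of $\mathrm{id}-\Phi$ on a large ball is at least $2$. But this degree is $1$, because $\Phi$ is bounded. ∎

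**Proposition 1.** *Under Assumption 1, there are $M>0$ and a rest point $z^*$ with the following property. For every $\delta>0$, some finite $\delta$-path in $R=[0,1]\times[-M,M]$ starts at $z^*$ and ends on $\{v=0\}$.*

*Proof.* Put $\beta'=(1+\beta)/2$, and choose $M$ so large that
$$M_0:=\max_m|G(m,0)|+\beta'M<M .$$
Let $0<\eta<\min\{1-\beta',M-M_0\}$. For $(m,v)\in R$, let $v'$ be the unique solution of $G(m,v')+\eta v'=v$, truncated to $[-M,M]$. Set
$$\Phi(m,v)=(F(m,v'),v').$$
This is a continuous self-map of $R$. If $\pm v\ge M_0$, then $v'=\pm M$. Thus the top and bottom sides of $R$ are invariant, and each contains a fixed point.

Let $\mathrm{pr}$ be the nearest-point projection onto $R$. Apply Lemma 2 to $\Phi\circ\mathrm{pr}$ and the line $\{v=0\}$, and project the resulting sequence. This gives a sequence $z_t=(m_t,v_t)$ in $R$ with the properties listed in the lemma.

If $\Phi(z_t)$ lay on the top or bottom side for some $t<n$, all later points would have $|v|\ge M-\eta>M_0$. This contradicts $v_n=0$, so the truncation is never active along the sequence. Consequently,
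$$|v_t-G(m_t,v_{t+1})|\le(M+1)\eta,\qquad |m_{t+1}-F(m_t,v_{t+1})|\le\eta+\omega_F(\eta),$$
where $\omega_F$ is the modulus of continuity of $F$ on $R$. The starting point satisfies $F(z_0)=m_0$ and $G(z_0)+\eta v_0=v_0$.

Along some sequence $\eta\to0$, the starting points converge to a rest point $z^*$. Placing $z^*$ in front of the corresponding sequences gives paths whose errors tend to zero. ∎

*Proof of Theorem 1(a).* Take a path from Proposition 1 with $\delta=\varepsilon/C$, and let $n$ be its number of steps. Place $T-n$ further copies of $z^*$ in front of it, and lift the result. ∎

### 3.3 Existence of a Finite-Horizon Limit

*Proof of Theorem 1(b).* Suppose that no stationary MFE is a finite-horizon limit. Let $\sigma(m)$ be the fixed point of $G(m,\cdot)$, and put
$$\varphi(m)=F(m,\sigma(m))-m,\qquad E=\{\varphi=0\}.$$
Then $\varphi$ is continuous, $\varphi(0)\ge0\ge\varphi(1)$, and $E$ parametrizes the rest points. Since $G(m,\cdot)$ is an increasing contraction,
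$$G(m,y)\le y'<\sigma(m)\ \Longrightarrow\ y<y'.\tag{3}$$

*Step 1: Choice of an interval.* Suppose $m\in E$ and $F(m,0)=m$. Then $F(m,\cdot)=m$ between $0$ and $\sigma(m)$. The iterates of $0$ under $G(m,\cdot)$ stay in this interval and tend to $\sigma(m)$. So the constant flow $\nu_m$ is an MFE for every horizon and gives a finite-horizon limit, which is excluded.

Thus $E$ is the disjoint union of the compact sets
$$E_\pm=\{m\in E:\ \pm(F(m,0)-m)>0\}.$$
We have $\pm\sigma>0$ on $E_\pm$, as well as $1\notin E_+$ and $0\notin E_-$. Hence there are $\underline m<\overline m$ with
$$\underline m\in E_+\cup\{0\},\qquad \overline m\in E_-\cup\{1\},\qquad E\cap(\underline m,\overline m)=\emptyset .$$
By the symmetry $(m,v)\mapsto(1-m,-v)$, we may assume that $\varphi<0$ on $(\underline m,\overline m)$. Since $\varphi(0)\ge0$, this forces $\underline m\in E_+$.

*Step 2: Consequences of uniqueness.* Let $U_T(m)$ be the value of $v_0$ in the MFE of horizon $T$ starting from $\nu_m$, and let $U_0=0$. Each root $y$ of $y=U_T(F(m,y))$ gives an MFE of horizon $T+1$ with $v_1=y$. So there is exactly one root $w_T(m)$, and
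$$U_{T+1}(m)=G(m,w_T(m)).$$
The functions $U_T$ and $w_T$ are uniformly bounded and have closed graphs, so they are continuous. By the intermediate value theorem, $y-U_T(F(m,y))$ has the sign of $y-w_T(m)$.

The functions $\bar U=\sup_{T\ge0}U_T\ge0$ and $\bar w=\sup_{T\ge0}w_T$ are lower semicontinuous, and
$$y\ge\bar w(m)\iff y\ge\bar U(F(m,y)),\qquad G(m,\bar w(m))\le\bar U(m).\tag{4}$$
Since $F$ is nonincreasing in $v$, the set
$$S=\{m:\ F(m,\bar w(m))\ge m\}$$
is closed. It does not meet $E_-$. Indeed, at a common point there would be a $y\in[\bar w(m),0)$ with $F(m,y)=m$, and (4) would give $0\le\bar U(m)\le y<0$.

*Step 3: The left endpoint.* If $U_T(\underline m)<\sigma(\underline m)$, the sign property gives $w_T(\underline m)<\sigma(\underline m)$. Strict monotonicity of $G$ then gives $U_{T+1}(\underline m)<\sigma(\underline m)$. By induction these inequalities hold for all $T$. Hence $\bar w(\underline m)\le\sigma(\underline m)$ and $\underline m\in S$.

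We claim that, for some $\gamma>0$,
$$\bar U\le\sigma(\underline m)-\gamma\quad\text{on a neighborhood of }\underline m.\tag{5}$$
Otherwise there are $m^n\to\underline m$ and $T_n$ with $\liminf U_{T_n}(m^n)\ge\sigma(\underline m)$. The strict inequalities above force $T_n\to\infty$. By moving $m^n$ toward $\underline m$, we can arrange that $U_{T_n}(m^n)\to\sigma(\underline m)$.

By compactness, $\partial_vG$ is bounded away from zero. So each point of a $0$-path is a continuous function of the preceding point. The corresponding MFE therefore converge, at every time, to the rest point $(\underline m,\sigma(\underline m))$. This is excluded, and (5) follows.

*Step 4: Continuation.* Let $m=\max(S\cap[\underline m,\overline m])$. Since $m\notin E_-$, either $m=\underline m$ or $\varphi(m)<0$. In both cases there is a smallest $y_0\ge\bar w(m)$ with $F(m,y_0)=m$. If $\varphi(m)<0$, then $y_0<\sigma(m)$.

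By (4), $\bar U(m)\le y_0$. Together with (5), this gives $\bar U(m)<\sigma(m)$ in both cases. Now (3) and (4) yield $\bar w(m)<\bar U(m)\le y_0$. Therefore
$$F(m,y)>m\quad\text{for all }y<y_0.\tag{6}$$
In particular $m<1$, and so $m<\overline m$.

Every $m'$ slightly larger than $m$ equals $F(m,y)$ for some $y\in[\bar w(m),y_0)$. By (4) and (5), the number $y_1=\limsup_{m'\downarrow m}\bar U(m')$ satisfies $y_1\le y_0$ and $y_1<\sigma(m)$.

Choose $m^n\downarrow m$ such that $\bar w(m^n)$ converges, say to $y$. Then $G(m,y)\le y_1$ by (4), so $y<y_0$ by (3). By (6), $m^n\in S$ for large $n$. This contradicts the maximality of $m$. ∎

## 4 Classification of Transition Kernels

In this section we fix the kernel and let the cost range over all continuous functions, with the uniform norm.

**Assumption 2.** The regularizer is $\Omega(u)=\rho\sum_au(a)\log u(a)$ with $\rho>0$. The kernel does not depend on $\mu$. It is *primitive*: for one, equivalently every, fully mixed policy $\pi$, some power of $P_\pi$ is positive.

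The directions in which actions move the population span the space
$$B=\operatorname{span}\{p(\cdot|x,a)-p(\cdot|x,a'):\ x\in X,\ a,a'\in A\}.$$

**Theorem 2.** *Under Assumption 2, the following are equivalent.*

*(i) One of the following two conditions holds:*

- *(M1) $bP_\pi=0$ for all $b\in B$ and all policies $\pi$;*
- *(M2) $\dim B=1$, and $bP_\pi\in[0,\infty)\,b$ for all $b\in B$ and all policies $\pi$.*

*(ii) For every cost, some stationary MFE is an approximate turnpike.*

*(iii) For a dense set of costs, some stationary MFE is a finite-horizon limit.*

When (i) fails, we prove more than the negations of (ii) and (iii).

**Theorem 3.** *Suppose that Assumption 2 holds and (i) fails. Then there are a smooth cost $c$, numbers $\varepsilon,\gamma>0$, and a time $t_0$ with the following property. For every cost within $\varepsilon$ of $c$, every $\varepsilon$-MFE, of any horizon $T$ and from any initial state-measure, satisfies*
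$$\|\mu_{t+1}-\mu_t\|\ge\gamma\qquad(t_0\le t<T).$$

**Remark 1.** Condition (i) involves neither $\beta$ nor $\rho$. With two states, it says that the kernel is monotone or independent of the action. With at least three states and two actions, it fails for Lebesgue-almost every kernel.

### 4.1 Costs with Oscillating Equilibria

The construction has two parts. An action cost cancels the inertia of the population along $B$, so that the state-measure reveals the value function. A state cost then uses this information to make the backward recursion oscillate.

Suppose (i) fails. Then some fully mixed policy $\pi^\circ$, with $P=P_{\pi^\circ}$, satisfies one of the following:

- (I) $b$ and $bP$ are linearly independent for some $b\in B$;
- (II) $bP=\lambda b$ for some nonzero $b\in B$ and some $\lambda<0$;
- (III) $\dim B\ge2$, and for some $\lambda>0$ we have $bP=\lambda b$ for all $b\in B$.

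Indeed, otherwise every fully mixed policy acts on $B$ as a nonnegative scalar, which vanishes if $\dim B\ge2$. By continuity the same is true of all policies, and (i) holds.

**Lemma 3.** *In each of the cases (I)–(III), there are $k\in\{1,2\}$, a matrix $Y$ with $k$ rows from $B$, a smooth compactly supported map $N:\mathbb R^k\to\mathbb R^X$, and $\delta>0$ with the following property. For any $t_0<T$, if $W_T=0$ and*
$$\|W_t-N(YW_t)-\beta PW_{t+1}\|\le\delta\qquad(t_0\le t<T),$$
*then $|YW_t-YW_{t+1}|\ge1/2$ for $t_0\le t<T$.*

*Proof.* See Appendix B. ∎

*Proof of Theorem 3.*

*Step 1: Linearization.* Let $\mu^\circ>0$ be the invariant measure of $P$. Put $d_{xa}=p(\cdot|x,a)-P(x,\cdot)$; these vectors span $B$. Consider the cost $c^\circ(x,a)=-\rho\log\pi^\circ(a|x)$. Its optimal policy is proportional to $\pi^\circ(a|x)\exp(-\beta d_{xa}V/\rho)$. Hence its operators satisfy, for small $V$ and uniformly in $\mu$,
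$$H_1^\circ(V)=\beta PV+O(\|V\|^2),$$
$$H_2^\circ(V,\mu)=\mu P+LV+O\big(\|V\|^2+\|V\|\,\|\mu-\mu^\circ\|\big),$$
where
$$LV=-\frac\beta\rho\sum_{x,a}\mu^\circ(x)\pi^\circ(a|x)(d_{xa}V)\,d_{xa}.$$
Pairing with $V$ shows that $LV=0$ if and only if $bV=0$ for all $b\in B$. Thus $L$ maps $\mathbb R^X$ onto $B$. Let $L^+$ be a linear right inverse.

Let $Z$ be the space of signed measures of total mass zero. By primitivity, $Z$ has a Euclidean norm in which $|zP|\le\theta|z|$ for some $\theta<1$. Let $\Pi$ be the orthogonal projection of $Z$ onto $B$ in this norm. Take $Y,N,\delta$ from Lemma 3, and set $\Lambda=YL^+\Pi$. Then
$$\Lambda L=Y,\qquad \Lambda(\mathrm{id}-\Pi)=0.\tag{7}$$

*Step 2: The cost.* Put
$$C_1=\frac{\sup\|N\|+1}{1-\beta},\qquad C_2=1+\max_{\|W\|\le C_1}|LW|,\qquad \theta'=\frac{1+\theta}2,\qquad r=1+\frac{C_2}{1-\theta'}.$$
Let $\chi:Z\to[0,1]$ be smooth and compactly supported, with $\chi=1$ on $\{|z|\le r\}$. Define
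$$K(z)=-\chi(z)L^+\Pi(zP).$$
For small $\eta>0$, write $\mu=\mu^\circ+\eta z$ and set
$$c(x,a,\mu)=c^\circ(x,a)+\eta N(\Lambda z)(x)+\eta\beta\,d_{xa}K(z).$$
The operators of this game are
$$H_1(V,\mu)=\eta N(\Lambda z)+H_1^\circ(V+\eta K(z))-\eta\beta PK(z),$$
$$H_2(V,\mu)=H_2^\circ(V+\eta K(z),\mu).$$

*Step 3: Approximate equilibria.* Consider an $\eta^2$-MFE, and write $V_t=\eta W_t$ and $\mu_t=\mu^\circ+\eta z_t$. The implied constants below do not depend on $\eta$, $t$, $T$ or the equilibrium.

We have $\|H_1(0,\mu)\|\le\eta\sup\|N\|+O(\eta^2)$. The contraction property therefore gives $\|W_t\|\le C_1$ for small $\eta$. Step 1 then yields
$$W_t=N(\Lambda z_t)+\beta PW_{t+1}+O(\eta),\tag{8}$$
$$z_{t+1}=(\mathrm{id}-\chi(z_t)\Pi)(z_tP)+LW_{t+1}+O\big(\eta(1+|z_t|)\big).\tag{9}$$

The operator $\mathrm{id}-\chi(z_t)\Pi$ has norm at most one. So, for small $\eta$, (9) gives $|z_{t+1}|\le\theta'|z_t|+C_2$. Since $|z_0|=O(1/\eta)$, there is a $t_0=t_0(\eta)$ such that $|z_t|\le r$ for all $t\ge t_0-1$. By (7) and (9),
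$$\Lambda z_t=YW_t+O(\eta)\qquad(t_0\le t\le T).$$
Substitute this into (8). For small $\eta$, Lemma 3 applies and gives $|\Lambda(z_{t+1}-z_t)|\ge1/4$ for $t_0\le t<T$.

Fix such an $\eta$. We obtain the asserted inequality, with some $\gamma>0$, for all $\eta^2$-MFE of $c$. Changing the cost by at most $\varepsilon$ changes $H_1$ and $H_2$ by $O(\varepsilon)$, uniformly in their arguments. So, for small $\varepsilon$, every $\varepsilon$-MFE of such a cost is an $\eta^2$-MFE of $c$. ∎

### 4.2 Proof of the Classification

*Proof of Theorem 2.* By Theorem 3, each of (ii) and (iii) implies (i). We prove the converse implications.

*The case (M1).* The policy $\pi[V,\mu]$ depends on $V$ only through the numbers $bV$ with $b\in B$. By (1), $bH_1(V,\mu)$ does not depend on $V$. Take any stationary MFE $(\pi,\mu)$, with value function $V$. Set $\mu_t=\mu$ for $t<T$ and $\mu_T=H_2(0,\mu)$. The backward recursion from $V_T=0$ gives $bV_t=bV$ for all $t<T$. So this is an exact MFE with $\pi_t=\pi$ for $t\le T-2$, which proves (ii) and (iii).

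*The case (M2), statement (ii).* Let $P$ be the matrix of a fully mixed policy, and let $\mu^\circ>0$ be its invariant measure. The rows of $P_\pi-P$ lie in $B$. Hence Assumption 1 holds with $I=(\mu^\circ+B)\cap\mathcal P(X)$, and Theorem 1(a) applies.

*The case (M2), statement (iii).* Fix a cost $c$. We absorb the errors of an approximate path into a small change of $c$.

Take a $\delta$-path from Proposition 1, and extend it into the past by copies of $z^*=(m^*,v^*)$. Index it as $(m_t,v_t)_{t\le0}$, with $v_0=0$.

The policies associated with points of $R$ are uniformly positive. By primitivity, there is a $j$ such that all products of $j$ of their transition matrices are uniformly positive. So, for small $\delta$, the measures $\nu_{m_t}$ are bounded below independently of $t$ and $\delta$. The endpoints of $I$ have a zero coordinate, so the $m_t$ stay in a fixed compact subset of $(0,1)$. For $m\in(0,1)$, we have $\nu_m>0$ and
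$$\partial_vF(m,v)=-\frac\beta\rho\sum_x\nu_m(x)\operatorname{Var}_{a\sim\pi[vh,\nu_m](\cdot|x)}\big(p(\cdot|x,a)h\big)<0.\tag{10}$$

Move each $m_t$ by at most $\delta/(1+|t|)$, so that these numbers become pairwise distinct and different from $m^*$. The errors of the new path tend to zero as $t\to-\infty$. Their supremum tends to zero with $\delta$. By (10), for small $\delta$ there are numbers $s_t,r_t$, for $t<0$, that have the same two properties and satisfy
$$m_{t+1}=F(m_t,v_{t+1}+s_t),\qquad v_t=G(m_t,v_{t+1}+s_t)+r_t .$$

The assignment $\nu_{m_t}\mapsto(s_t,r_t)$, $\nu_{m^*}\mapsto(0,0)$ is continuous on its compact domain. Extend it by Tietze's theorem to continuous functions $s,r$ on $\mathcal P(X)$ with the same bounds. Set
$$\tilde c(x,a,\mu)=c(x,a,\mu)+r(\mu)h(x)+\beta s(\mu)\,p(\cdot|x,a)h .$$
The reduced maps of $\tilde c$ are $F(m,v+s(\nu_m))$ and $G(m,v+s(\nu_m))+r(\nu_m)$. For these maps, $z^*$ is a rest point and the new path is exact.

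The last $T$ steps of this path form an MFE of horizon $T$ for $\tilde c$. As $T\to\infty$, these MFE converge at every fixed time to the stationary MFE given by $z^*$. Finally, $\|\tilde c-c\|\to0$ as $\delta\to0$. ∎

## 5 Games with Unique Finite-Horizon Equilibria

We return to the general setting of Section 2. In particular, the kernel may depend on $\mu$.

### 5.1 Convergence for Any Number of States

We identify infinite-horizon MFE with their flows in the compact metrizable space $\mathcal P(X)^{\mathbb N}$.

**Theorem 4.** *Suppose that, for every initial state-measure, the MFE of each finite horizon is unique and the set of infinite-horizon MFE is totally disconnected (for example, countable). Then there is a continuous map $f:\mathcal P(X)\to\mathcal P(X)$ such that, for every $t$,*
$$\mu^T_t\to f^t(\mu_0)\quad\text{as }T\to\infty,\text{ uniformly in }\mu_0 .$$
*Each fixed point of $f$ gives a stationary MFE that is a finite-horizon limit. In particular, such an MFE exists.*

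We use Browder's theorem [20]. It states that if $C\subset\mathbb R^d$ is nonempty, compact and convex, and $\Psi:[0,1]\times C\to C$ is continuous, then $\{(s,x):\Psi(s,x)=x\}$ has a connected subset meeting both $\{s=0\}$ and $\{s=1\}$.

*Proof.* Extend the MFE flow of horizon $T$ by setting $\mu_{t+1}=H_2(0,\mu_t)$ for $t\ge T$. Call the result $\boldsymbol\mu^T(\mu_0)$. It is continuous in $\mu_0$, since its graph is closed.

Fix $\mu_0$. For $s\in[0,1]$, consider (2) with the terminal condition $V_T=sH_1(0,\mu_T)$. Its solutions are the fixed points of a self-map of $\mathcal P(X)^T$ that is jointly continuous with $s$. For $s=0$ and $s=1$, the only solutions are the MFE of horizons $T$ and $T+1$, respectively. After extending the flows as above, Browder's theorem gives a connected set $\Gamma_T$ of solutions that contains $\boldsymbol\mu^T(\mu_0)$ and $\boldsymbol\mu^{T+1}(\mu_0)$.

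Let $C_n$ be the closure of
$$\bigcup_{T\ge n}\Big(\Gamma_T\cup\{\boldsymbol\mu^T(\mu):\|\mu-\mu_0\|\le1/n\}\Big).$$
These sets are compact, connected and decreasing. Their intersection is therefore nonempty and connected. Passing to the limit in (2) shows that it consists of infinite-horizon MFE starting from $\mu_0$. So it is a single point $\boldsymbol\mu^\infty(\mu_0)$.

Thus $\boldsymbol\mu^T(\mu)\to\boldsymbol\mu^\infty(\mu_0)$ whenever $T\to\infty$ and $\mu\to\mu_0$. By compactness, the convergence is uniform and $\boldsymbol\mu^\infty$ is continuous.

Put $f(\mu_0)=\mu^\infty_1(\mu_0)$. Deleting the first term of $\boldsymbol\mu^{T+1}(\mu_0)$ gives $\boldsymbol\mu^T(\mu_1^{T+1}(\mu_0))$. In the limit, this gives $\mu^\infty_t(\mu_0)=f^t(\mu_0)$. By Brouwer's theorem $f$ has a fixed point, and at every fixed point the limiting MFE is constant. ∎

### 5.2 A Three-State Example and Implications for Learning

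The next result shows that Theorem 1(b) does not extend to all three-state games, however rarely agents change state. The kernel is a discrete-time version of the revision process of [21].

**Theorem 5.** *Let $X=A=\{1,2,3\}$ and $\beta,\kappa\in(0,1)$, and take*
$$p(\cdot|x,a)=(1-\kappa)\delta_x+\kappa\delta_a,\qquad \Omega(u)=\tfrac12\textstyle\sum_a u(a)^2 .$$
*There are two smooth costs, a neighborhood $\mathcal D$ of the uniform measure, a number $\gamma>0$, and a time $t_0$ with the following properties.*

*(a) Each game has a unique MFE for every finite horizon and every initial state-measure. Each has a unique stationary MFE, whose state-measure lies in $\mathcal D$.*

*(b) In each game, every finite-horizon MFE stays at distance at least $\gamma$ from the stationary state-measure for $t_0\le t\le T$.*

*(c) For every finite horizon and every initial state-measure in $\mathcal D$, the two games have identical equilibrium policies and state-measures. Their stationary state-measures are different.*

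*Proof.*

*Step 1: The equations.* Put $\alpha=1-\kappa$ and $\hat\beta=\alpha\beta$. Identify the Euclidean plane $Z$ of zero-sum vectors with $\mathbb C$. Write $\mu=\bar\mu+z$, where $\bar\mu$ is uniform. The triangle $\Delta=\mathcal P(X)-\bar\mu$ has center $0$ and inradius $1/\sqrt6$. For a map $N:Z\to Z$, take
$$c(x,a,\mu)=\frac\alpha\kappa\,\mu(a)-\frac{N(z)(x)}{\beta\kappa^2}.$$
Let $w_t$ be the zero-sum part of $-\beta\kappa^2V_t$, and let $\operatorname{pr}$ be the nearest-point projection onto $\kappa\Delta$. The optimal policy does not depend on $x$, and $\kappa(\pi_t-\bar\mu)=\operatorname{pr}(w_{t+1}-\alpha z_t)$. So (2) becomes
$$z_{t+1}=\alpha z_t+\operatorname{pr}(w_{t+1}-\alpha z_t),\qquad w_t=N(z_t)+\hat\beta w_{t+1}.\tag{11}$$
Both $\operatorname{pr}$ and $\mathrm{id}-\operatorname{pr}$ are nonexpansive. Hence the first right-hand side is $\alpha$-Lipschitz in $z_t$ and $1$-Lipschitz in $w_{t+1}$.

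*Step 2: The choice of $N$.* Choose a smooth function $\omega:[0,\infty)\to\mathbb C\setminus\{1\}$ such that:

- $\omega$ is constant near $0$ and equals $1/\hat\beta$ near infinity;
- $|\omega|<1$ on $[0,1)$, and $|\omega(1)|=1$;
- $\omega$ stays within $\kappa/4$ of the real segment $[1,1/\hat\beta]$, and $s|\omega'(s)|\le\kappa/4$.

To obtain it, follow a path that leaves the unit disc just above $1$ and ends at $1/\hat\beta$, and traverse it slowly in $\log s$. For $z^*\ne0$, set
$$\psi(z)=z^*+\omega\big(|z-z^*|/|z^*|\big)(z-z^*),\qquad N=\mathrm{id}-\hat\beta\psi .$$
The Lipschitz constant $q$ of $N$ satisfies
$$q\le\sup_s\big(|1-\hat\beta\omega(s)|+\hat\beta s|\omega'(s)|\big)\le1-\hat\beta+\hat\beta\kappa/2<1-\alpha\hat\beta .$$
In particular, $\psi$ is a homeomorphism. Its only fixed point is $z^*$. It rotates the circle $\Gamma=\{|z-z^*|=|z^*|\}$, which passes through $0$.

By scaling, there is a constant $C$ such that, with $r=C|z^*|$ and $D=\{|z|\le r\}$:

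- $\Gamma$ lies in the interior of $D$;
- $N$ is constant outside $D$;
- $\sup|N|<(1-\hat\beta)r$.

Choose $z^*$ so small that $r\le\kappa^2/10$, and let $\mathcal D=\bar\mu+D$. Then every MFE has $|w_t|\le r$, and $\kappa\Delta$ contains the disc of radius $4r/\kappa$ about $0$.

*Step 3: The equilibria.* If $|z_s|\le3r/\kappa$ and $s<T$, the projection in (11) is inactive, so $z_{s+1}=w_{s+1}\in D$. From then on, (11) reads $z_{t+1}=\psi(z_t)$. Since $w_T=0$,
$$z_t=w_t=\psi^{t-T}(0)\in\Gamma\qquad(s<t\le T).\tag{12}$$

In general, $z_{t+1}$ is the point of $\alpha z_t+\kappa\Delta$ nearest to $w_{t+1}$. If $z_{t+1}\ne w_{t+1}$, then
$$|z_{t+1}-w_{t+1}|\le|w_{t+1}-\alpha z_t|-2r\le\alpha|z_t|-r,$$
so $|z_{t+1}|\le\alpha|z_t|$. Thus every sufficiently long MFE enters $D$ within a bounded time, and (12) proves (b). The same argument shows that stationary MFE correspond to fixed points of $\psi$ in $D$. So $z=w=z^*$ is the only one.

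*Step 4: Finite-horizon uniqueness.* Consider two MFE $(z,w)$ and $(z',w')$ with the same horizon and initial state-measure. Let $\tau$ be the first time that either flow lies in $D$, with $\tau=T$ if there is none. For $t\le\tau$ we have $w_t-w_t'=\hat\beta^{\tau-t}(w_\tau-w'_\tau)$. Hence
$$|z_\tau-z_\tau'|\le\frac{|w_\tau-w_\tau'|}{1-\alpha\hat\beta}\le\frac{2r}\kappa.\tag{13}$$
If $\tau=T$, then $w=w'$. Otherwise, (12) applies to both MFE with $s=\tau$, so $w_t=w'_t$ for $t>\tau$. It follows that $|w_\tau-w_\tau'|\le q|z_\tau-z_\tau'|$. Since $q<1-\alpha\hat\beta$, (13) gives $w_\tau=w_\tau'$. In both cases $w=w'$, and then $z=z'$.

*Step 5: The second game.* Let $\xi$ be a diffeomorphism that is supported strictly inside $\Gamma$, is $C^1$-close to the identity, and moves $z^*$. Replace $\psi$ by $\xi\psi\xi^{-1}$. The strict bounds on $N$ persist, so Steps 3 and 4 still apply. The stationary point becomes $\xi(z^*)$, while the map is unchanged on $\Gamma$. For $z_0\in D$, formula (12) therefore gives the same state-measures and policies in both games. ∎

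**Remark 2.** In the first game, fix $z_0\in D$. Every $z_1$ strictly inside $\Gamma$ gives an infinite-horizon MFE, namely $z_t=w_t=\psi^{t-1}(z_1)$ for $t\ge1$, and this MFE converges to $z^*$. So there is a continuum of asymptotically discount optimal MFE, none of which is a limit of finite-horizon MFE. The disconnectedness hypothesis of Theorem 4 therefore cannot be dropped.

**Remark 3.** In the transfer result of [1, Section 4.3], the assumption on the limiting flows cannot be replaced by uniqueness of the finite-horizon and stationary MFE; this follows from part (c). The situation is different under the hypotheses of Theorem 1(b) or Theorem 4. There, any model that reproduces the finite-horizon MFE from all initial state-measures also reproduces a stationary MFE, namely the finite-horizon limit.

## 6 Conclusion

For entropy-regularized games with primitive, population-independent kernels, conditions (M1) and (M2) determine exactly when an approximate turnpike exists for every cost. They also determine when an exact finite-horizon limit exists for a dense set of costs. For all other such kernels, approximating a stationary MFE by truncation requires an assumption on the cost.

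Two questions remain open. First, under Assumption 1 alone, we have not shown that an exact finite-horizon limit exists for every cost. Second, the costs in Theorems 3 and 5 couple the action with the state-measure, so the classification may be different within the classes of separable or potential games.

## References

[1] U. Aydın, T. Başar and N. Saldi. Approximation of discrete-time infinite-horizon mean-field equilibria via finite-horizon mean-field equilibria. arXiv:2509.01039, 2025.

[2] U. Aydın and T. Başar. Variational contraction conditions for iterative algorithms in multi-population discrete-time regularized mean-field games. arXiv:2605.23906, 2026.

[3] U. Aydın, T. Başar and N. Saldi. Infinite horizon mean-field terminal value problem. arXiv:2609.12768, 2026.

[4] J. Yan, U. Aydın and T. Başar. Horizon-independent contraction for continuous-time discounted regularized mean-field games. arXiv:2608.27723, 2026.

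[5] R. Carmona, L. Tangpi and K. Zhang. A probabilistic approach to discounted infinite horizon and invariant mean field games. arXiv:2407.03642, 2024.

[6] N. Saldi, T. Başar and M. Raginsky. Markov–Nash equilibria in mean-field games with discounted cost. *SIAM J. Control Optim.* 56, 2018.

[7] B. Anahtarci, C. D. Kariksiz and N. Saldi. Q-learning in regularized mean-field games. *Dyn. Games Appl.* 13, 2023.

[8] D. A. Gomes, J. Mohr and R. R. Souza. Discrete time, finite state space mean field games. *J. Math. Pures Appl.* 93, 2010.

[9] M. Cirant and A. Porretta. Long time behaviour and turnpike solutions in mildly non-monotone mean field games. arXiv:2101.09965, 2021.

[10] F. Höfer. Convergence of potential mean-field games via Lyapunov methods. arXiv:2604.17639, 2026.

[11] M. Masoero. On the long time convergence of potential MFG. arXiv:1807.10710, 2018.

[12] M. Cirant. On the existence of oscillating solutions in non-monotone mean-field games. *J. Differential Equations* 266, 2019.

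[13] W. D. Dechert and K. Nishimura. A complete characterization of optimal growth paths in an aggregated model with a non-concave production function. *J. Econom. Theory* 31, 1983.

[14] M. Zinkevich, A. Greenwald and M. L. Littman. Cyclic equilibria in Markov games. *Advances in Neural Information Processing Systems* 18, 2005.

[15] J.-M. Grandmont. On endogenous competitive business cycles. *Econometrica* 53, 1985.

[16] D. Fudenberg and D. Levine. Subgame-perfect equilibria of finite- and infinite-horizon games. *J. Econom. Theory* 31, 1983.

[17] G. J. Mailath, A. Postlewaite and L. Samuelson. Contemporaneous perfect epsilon-equilibria. *Games Econom. Behav.* 53, 2005.

[18] C. Conley. *Isolated Invariant Sets and the Morse Index.* American Mathematical Society, 1978.

[19] H. Amann. Fixed point equations and nonlinear eigenvalue problems in ordered Banach spaces. *SIAM Rev.* 18, 1976.

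[20] F. E. Browder. On continuity of fixed points under deformations of continuous mappings. *Summa Brasil. Math.* 4, 1960.

[21] A. Matsui and K. Matsuyama. An approach to equilibrium selection. *J. Econom. Theory* 65, 1995.

## Appendix A. Proof of Lemma 1

Let $\mu=\nu_m$, and let $W$ satisfy $eW=0$. By Assumption 1(a), $p(\cdot|x,a,\mu)W$ does not depend on $a$. Hence $\pi[V+W,\mu]=\pi[V,\mu]$. Moreover, for any policy $\pi$,
$$eH_1(V+W,\mu)=eH_1(V,\mu)+\beta eP_{\pi,\mu}W=eH_1(V,\mu)$$
by Assumption 1(c). Together with Assumption 1(b), this shows that $F$ and $G$ are well defined. They are continuous, since they can be evaluated at $V=vh$.

By (1), $\partial_vG=\beta eP_{\pi,\mu}h=\beta\lambda(\pi,\mu)$, where $\pi=\pi[vh,\mu]$. Here $\lambda\le1$ because $P_{\pi,\mu}$ is stochastic. Finally,
$$F(m,v)=H_2(vh,\mu)h-\nu_0h=\beta^{-1}\partial_v\big[\mu H_1(vh,\mu)\big]-\nu_0h .$$
This is nonincreasing in $v$, because $v\mapsto\mu H_1(vh,\mu)$ is concave. ∎

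## Appendix B. Proof of Lemma 3

Write $y_t=YW_t$. Fix a unit vector $\mathbf e\in\mathbb R^k$, with $\mathbf e=1$ if $k=1$. Let $\xi_t=0$ when $T-t$ is even, and $\xi_t=\mathbf e$ when it is odd. It suffices to prove that
$$|y_t-\xi_t|\le1/4\qquad(t_0\le t\le T).\tag{14}$$
This holds for $t=T$, and we argue by backward induction.

*Cases (II) and (III).* In case (II), take $Y=b$. In case (III), let $Y$ consist of two independent rows from $B$. In both cases $YP=\lambda Y$ with $|\lambda|\le1$.

Choose a smooth diffeomorphism $g$ of $\mathbb R^k$ that is the identity outside a compact set, is a translation near each of $0$ and $\mathbf e$, and satisfies
$$g(\mathbf e)=0,\qquad g(0)=\beta\lambda\mathbf e .$$
In case (II) such a map exists because the prescribed values preserve order. In case (III), move the two points in the plane to their targets without collision. Then integrate a compactly supported, time-dependent vector field that equals the velocity of each moving point near that point.

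Let $N(y)=Y^+(y-g(y))$, where $Y^+$ is a right inverse of $Y$. Then
$$g(y_t)=\beta\lambda y_{t+1}+O(\delta),\qquad g(\xi_t)=\beta\lambda\xi_{t+1}.$$
The map $g^{-1}$ is a translation near $g(\xi_t)$. Therefore
$$|y_t-\xi_t|\le\beta|y_{t+1}-\xi_{t+1}|+O(\delta)$$
as long as the right-hand side is small. By induction, $|y_t-\xi_t|=O(\delta)$ uniformly in $t$ and $T$. This gives (14) for small $\delta$.

*Case (I).* Take $Y=b$. We use the observer canonical form of linear systems theory. Let
$$s^n-\alpha_1s^{n-1}-\dots-\alpha_n$$
be the minimal polynomial of $b$ under right multiplication by $\beta P$. By (I), $n\ge2$. Define $b_1=b$ and $b_{j+1}=\beta b_jP-\alpha_jb$. Then $b_1,\dots,b_n$ are linearly independent and $b_{n+1}=0$. So the functions $b_jN$, for $j\le n$, can be prescribed independently.

Put $J=4+5\sum_j|\alpha_j|$. Let $g$ be an increasing smooth diffeomorphism of $\mathbb R$ that is the identity outside a compact set and equals $J(y-1)$ on $[-2,2]$. Let $\zeta$ be smooth and compactly supported, with $\zeta=0$ on $[-\frac14,\frac14]$ and $\zeta=1$ on $[\frac34,\frac54]$. Choose a smooth compactly supported $N$ with
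$$b_1N(y)=y-g(y),\qquad b_2N(y)=-J\zeta(y),\qquad b_jN=0\quad(j\ge3).$$

The hypothesis gives
$$b_jW_t=b_jN(y_t)+b_{j+1}W_{t+1}+\alpha_jy_{t+1}+O(\delta).$$
Set $y_s=0$ for $s\ge T$. Substituting these equations into one another, and using $W_T=0$ and $\zeta(0)=0$, we obtain
$$g(y_t)=-J\zeta(y_{t+1})+\sum_{j=1}^n\alpha_jy_{t+j}+O(\delta).$$
Take $\delta$ so small that the error term has absolute value at most $1$.

Suppose (14) holds at all times after $t$. Then $\zeta(y_{t+1})=\xi_{t+1}=1-\xi_t$, and hence
$$|g(y_t)-J(\xi_t-1)|\le\tfrac54\sum_j|\alpha_j|+1=J/4 .$$
Since $g$ is injective and equals $J(y-1)$ on $[-2,2]$, this proves (14) at time $t$. ∎
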